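\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\large\bf Coordination through new actions:\\[2pt] the limit sets of replicator dynamics in $2\times n$ games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Castro gave sufficient conditions under which a third action for one player of a $2\times2$ coordination game drives all interior solutions of the replicator dynamics to a chosen equilibrium. We allow this player any number of new actions and remove every assumption on the payoffs. In any $2\times n$ game, the $\omega$-limit set of an interior solution is a Nash equilibrium, a periodic orbit, or a finite union of Nash equilibria and connecting orbits. The last alternative is impossible for $n\leq3$, occurs for $n=4$, and is always confined to initial conditions of measure zero. We determine the games in which periodic limits occur.

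It follows that the new actions make a pure equilibrium of the coordination game attract all interior solutions if and only if it is the only quasi-strict Nash equilibrium of the enlarged game. For a single new action, this shows that Castro's conditions are also necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

An action that is eventually abandoned can decide which equilibrium of a coordination game is played. Castro \cite{Cas} showed this for a $2\times2$ game between players $A$ and $B$ in which only $B$ receives a third action. Her Theorem~3.1 assumes three inequalities between payoffs, called Assumption (A), and a further inequality $Q<0$, all recalled in Section~\ref{sec:choice}. It concludes that every interior solution of the replicator dynamics converges to the desired equilibrium $(A_2,B_2)$.

Table~\ref{tb:game} shows a Stag Hunt with two new actions, Partridge and Duck. Neither of them satisfies these hypotheses. What is played in the long run if $B$ can hunt Partridge, and does it help to add Duck? We shall see that with Partridge alone there is an open set of initial conditions from which $B$ gives up Stag and play oscillates forever. With both new actions, every interior solution converges to (Stag, Stag).

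\begin{table}[ht]
\centering
\begin{tabular}{c|c|c||c|c|}
 & Hare & Stag & Partridge & Duck\\ \hline
Hare & $5,\,5$ & $8,\,1$ & $0,\,9$ & $0,\,4$\\ \hline
Stag & $1,\,8$ & $10,\,10$ & $4,\,5$ & $4,\,9$\\ \hline
\end{tabular}
\caption{The Stag Hunt of \cite{Cas}, with two new actions for the column player $B$.}\label{tb:game}
\end{table}

Other ways of influencing the outcome of learning are known. Myatt and Wallace \cite{MW} add a dominated strategy to change the equilibrium selected by a stochastic process, and Zhang {\em et al.} \cite{Zha} steer no-regret learners with payments. For a fixed bimatrix game, Hirota \cite{Hir} gives a sufficient condition for an initial condition to lie in the replicator basin of a strict equilibrium. Convergence from all interior initial conditions is classical when the game is solvable by iterated strict dominance, see Samuelson and Zhang \cite{SZ}. The games of \cite[Theorem 3.1]{Cas} are in fact of this kind. To go further, one has to understand the solutions that do not converge.

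For $2\times2$ games these are well understood, because the dynamics are planar and Hamiltonian, see Hofbauer \cite{Hof}. For $3\times3$ games, Sato {\em et al.} \cite{SAF} find chaos numerically. Czechowski and Piliouras \cite{CP} prove a Poincar\'e--Bendixson theorem for interior limit sets in games with many players, provided that each player has two actions and is influenced by at most one other. Biggar and Papadimitriou \cite{BP} study the stability of cycles of pure strategy profiles, including cycles of length four.

For $2\times n$ games, the closest results concern averages. Berger \cite{Ber} proves that fictitious play approaches equilibrium when the game is nondegenerate. Hofbauer {\em et al.} \cite{HSV} show that the time averages of replicator solutions are perturbed solutions of the best-reply dynamics. The proof in \cite{Cas} appeals to results of this type for the statement that, in a $2\times3$ game, solutions tend to an equilibrium or to a periodic orbit. The behaviour of the average does not by itself determine the $\omega$-limit set, so this statement needs a separate argument.

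\bigbreak

We classify the $\omega$-limit sets of interior solutions in all $2\times n$ games, degenerate or not. The state space has dimension $n$, yet only the three alternatives of the Poincar\'e--Bendixson theorem occur, and time averages always approach the set of Nash equilibria (Theorem~\ref{th:limits}). We then determine how often each alternative occurs (Theorem~\ref{th:frequency}). This leads to a necessary and sufficient condition for any number of new actions to produce coordination from all interior initial conditions (Theorem~\ref{th:choice}). The theorem of \cite{Cas} is one implication of the case $n=3$.

The main step is to prove that the time average of player $A$'s strategy converges. After that, the actions of $B$ that are not best replies to the limit disappear exponentially fast. What remains is an integrable perturbation of a planar Hamiltonian system.

Section~\ref{sec:game} describes the enlarged game and carries out this reduction. Section~\ref{sec:choice} contains the theorems and examples, and Section~\ref{sec:conclusion} discusses their scope. Two of the proofs are given in the appendices.

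\section{A coordination game with several new actions}\label{sec:game}

Player $A$ has actions $A_1,A_2$ and player $B$ has actions $B_1,\dots,B_n$, with $n\geq2$. The payoffs at $(A_i,B_j)$ are $a_{ij}$ for $A$ and $b_{ij}$ for $B$. We speak of an {\em enlarged coordination game} if
$$
a_{11}>a_{21},\qquad a_{22}>a_{12},\qquad b_{11}>b_{12},\qquad b_{22}>b_{21},
$$
and then $B_3,\dots,B_n$ are the new actions. Unless we say otherwise, the payoffs are arbitrary. Put
$$
\alpha_j=a_{1j}-a_{2j},\qquad d_j=b_{1j}-b_{2j},\qquad \beta_j(s)=b_{2j}+d_js,
$$
and $M=1+\max_j|\alpha_j|$. We call $d_j$ the {\em slope} of $B_j$. If $x$ is the probability of $A_1$ and $y_j$ that of $B_j$, the replicator dynamics are
\begin{equation}\label{eq:ODE}
\left\{
\begin{aligned}
\dot x&=x(1-x)\,\alpha\cdot y\\
\dot y_j&=y_j\Big(\beta_j(x)-\sum_k y_k\beta_k(x)\Big),\qquad j=1,\dots,n.
\end{aligned}\right.
\end{equation}
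The state space $S$ is the product of $[0,1]$ and the simplex of mixed strategies of $B$. A solution is {\em interior} if it starts in the interior of $S$.

Let $J(s)$ be the set of indices that maximise $\beta_j(s)$, that is, the set of best replies of $B$ to $x=s$. A point $p\in(0,1)$ is a {\em breakpoint} if $J(p)$ contains two actions with different slopes. List the breakpoints and the endpoints as $0=p_0<p_1<\dots<p_N=1$. On $I_k=(p_{k-1},p_k)$ the set $J(s)$ is constant, say $J_k$. It consists of the actions of largest slope in $J(p_{k-1})$, and also of those of smallest slope in $J(p_k)$.

A point $(p,y)$ is a Nash equilibrium when the support of $y$ is contained in $J(p)$ and
$$
\alpha\cdot y\leq0\ \text{ if }p=0,\qquad \alpha\cdot y=0\ \text{ if }0<p<1,\qquad \alpha\cdot y\geq0\ \text{ if }p=1 .
$$
It is {\em quasi-strict} (Harsanyi \cite{Har}) if every pure best reply is used. This means that the support of $y$ equals $J(p)$ and that the inequality is strict if $p\in\{0,1\}$. The game is {\em nondegenerate} if no mixed strategy has more pure best replies than it has actions in its support.

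We call a breakpoint $p$ {\em cyclic} if
\begin{equation}\label{eq:cyclic}
d_j<d_k\quad\text{and}\quad\alpha_j>0>\alpha_k\qquad\text{for some }j,k\in J(p).
\end{equation}
In this case the game restricted to $B_j$ and $B_k$ is of Matching Pennies type, and its mixed equilibrium is a Nash equilibrium of the whole game.

\subsection{Dynamics near flow-invariant surfaces}

Fix an interior solution. Write $w=y(0)$, $\ell(s)=\log\frac{s}{1-s}$ and
$$
u(t)=\ell(x(t)),\qquad m(t)=\frac1t\int_0^tx(\tau)\,d\tau .
$$
From \eqref{eq:ODE} we obtain
\begin{equation}\label{eq:integrated}
\dot u=\alpha\cdot y,\qquad \dot m=\frac{x-m}{t},\qquad
y_j(t)=\frac{w_je^{t\beta_j(m(t))}}{\sum_kw_ke^{t\beta_k(m(t))}} .
\end{equation}
For $p\in[0,1]$ and $z\in\mathbb R$, let $Y_p(z)$ be the mixed strategy with support $J(p)$ whose coordinates there are proportional to $w_je^{d_jz}$. Define
\begin{gather*}
F_p(z)=\alpha\cdot Y_p(z),\qquad V_p(z)=-\int_0^zF_p(\zeta)\,d\zeta,\\
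K_p(x)=p\log\frac px+(1-p)\log\frac{1-p}{1-x},
\end{gather*}
with $0\log0=0$. Note that $Y_p$, $F_p$ and $V_p$ depend on $w$. The function $K_p:[0,1]\to[0,\infty]$ is continuous, vanishes only at $p$, and is strictly monotone on each side of $p$. In terms of $u$,
\begin{equation}\label{eq:K}
K_p=\log(1+e^u)-pu+p\log p+(1-p)\log(1-p).
\end{equation}

\begin{lemma}\label{lem:F}
The functions $Y_p$, $F_p$ and $V_p$ extend continuously to $[-\infty,\infty]$, the last with possibly infinite values. At either end, $V_p$ is finite if and only if $F_p$ vanishes. The function $F_p$ is identically zero or has finitely many zeros. Finally,
$$
F_{p_{k-1}}(+\infty)=F_{p_k}(-\infty)=\varphi_k:=\frac{\sum_{j\in J_k}\alpha_jw_j}{\sum_{j\in J_k}w_j},
$$
and $F_s\equiv\varphi_k$ for $s\in I_k$.
\end{lemma}

\begin{proof}
As $z\to+\infty$, the strategy $Y_p(z)$ converges exponentially fast to $w$ conditioned on the actions of largest slope in $J(p)$. As $z\to-\infty$ the same holds with the smallest slope. The numerator of $F_p$ is a finite sum of real exponentials, so it has finitely many zeros unless it vanishes identically. For $s\in I_k$, all actions in $J(s)$ have the same slope.
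\end{proof}

If $p$ is a breakpoint, then $Y_p$ is injective on $[-\infty,\infty]$, because the mean slope under $Y_p(z)$ is strictly increasing in $z$. The surface $\{(x,Y_p(z))\}$ is flow invariant, and on it \eqref{eq:ODE} becomes
\begin{equation}\label{eq:planar}
\dot x=x(1-x)F_p(z),\qquad \dot z=x-p .
\end{equation}
This system conserves $K_p(x)+V_p(z)$, which for two actions is the familiar Hamiltonian of \cite{Hof}. Our solution need not lie on this surface. To compare it with \eqref{eq:planar}, set for any $p\in[0,1]$
$$
z_p(t)=t\,(m(t)-p),\qquad \rho_p(t)=\sum_{j\notin J(p)}y_j(t),\qquad H_p(t)=K_p(x(t))+V_p(z_p(t)).
$$

\begin{lemma}\label{lem:energy}
For all $t>0$,
$$
\|y-Y_p(z_p)\|_1=2\rho_p,\qquad |\dot u-F_p(z_p)|\leq2M\rho_p,\qquad |\dot H_p|\leq2M\rho_p .
$$
Let $I\subset[0,1]$ be compact, with $J(s)\subset J(p)$ for all $s\in I$. Then there is $\delta>0$, independent of the solution, such that
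\begin{equation}\label{eq:rho}
\rho_p(t)\leq\frac{\rho_p(0)}{\min_{j\in J(p)}w_j}\,e^{-\delta t}\qquad\text{whenever }m(t)\in I .
\end{equation}
\end{lemma}

\begin{proof}
Since $t\beta_j(m)=t\beta_j(p)+d_jz_p$, formula \eqref{eq:integrated} shows that $y$ conditioned on $J(p)$ is $Y_p(z_p)$. This gives the first two statements. The third follows from $\dot z_p=x-p$ and \eqref{eq:K}, which yield $\dot H_p=(x-p)(\dot u-F_p(z_p))$.

By compactness there is $\delta>0$ with $\beta_l(s)\leq\max_j\beta_j(s)-\delta$ for all $s\in I$ and $l\notin J(p)$. If $m(t)\in I$, choose $j\in J(m(t))$. Then $y_l\leq y_l/y_j\leq(w_l/w_j)e^{-\delta t}$ for $l\notin J(p)$, and we sum over $l$.
\end{proof}

\subsection{The time average of player $A$}

Lemma~\ref{lem:energy} controls the solution once we know which $p$ to use. The next result provides it. The Lyapunov function in the first step is modelled on those used for mirror descent with averaging by Krichene {\em et al.} \cite{KBB}. Here the potential depends on time and need not be concave. The letter $C$ denotes positive constants that do not depend on $t$.

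\begin{proposition}\label{prop:average}
For every interior solution of \eqref{eq:ODE}, the average $m(t)$ converges as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $m_-=\liminf m$ and $m_+=\limsup m$.

\medskip\noindent{\em Step 1: $\varphi_k=0$ whenever $I_k$ meets $(m_-,m_+)$.}
Let $\hat y(t,s)$ be the mixed strategy with coordinates proportional to $w_je^{t\beta_j(s)}$, and put
$$
f(t,s)=\alpha\cdot\hat y(t,s),\qquad \Phi(t,s)=\int_0^sf(t,r)\,dr .
$$
Then $\dot u=f(t,m)$. For $s\in I_k$ we have $f(t,s)\to\varphi_k$. By bounded convergence, $\Phi(t,\cdot)$ tends uniformly to a continuous function $\Phi_\infty$ with slope $\varphi_k$ on $I_k$. Moreover
$$
\partial_tf=\sum_{j<l}\hat y_j\hat y_l(\alpha_j-\alpha_l)(\beta_j-\beta_l),\qquad
\hat y_j\hat y_l\leq\min\Big\{\frac{\hat y_j}{\hat y_l},\frac{\hat y_l}{\hat y_j}\Big\}\leq Ce^{-t|\beta_j-\beta_l|}.
$$
Every affine function $g$ satisfies $\int_0^1|g|e^{-t|g|}\,ds=O(t^{-2})$. This is clear if $g$ is constant, and otherwise follows by substituting $tg(s)$ for $s$. Hence there is $C_0$ with $|\partial_t\Phi(t,s)|\leq C_0/t^2$ for all $t\geq1$ and $s\in[0,1]$.

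Let $E(t)=K_{m(t)}(x(t))\geq0$. By \eqref{eq:K}, and because $\ell$ is increasing,
\begin{equation}\label{eq:E}
\dot E=(x-m)\dot u-\big(\ell(x)-\ell(m)\big)\frac{x-m}{t}\leq(x-m)f(t,m)\leq M .
\end{equation}
Therefore the function
$$
W(t)=\Phi(t,m(t))-\frac{E(t)+C_0}{t}
$$
satisfies
$$
\dot W=\partial_t\Phi+\frac{(x-m)f(t,m)-\dot E}{t}+\frac{E+C_0}{t^2}\geq\frac{E}{t^2}.
$$
Since $W\leq M$, it converges, and $\int_1^\infty E\,t^{-2}\,dt<\infty$.

We deduce that $E(t)/t\to0$. Suppose that $E(T)\geq2\eta T$, where $0<\eta\leq M/2$. By \eqref{eq:E}, $E\geq\eta T$ on $[(1-\eta/M)T,T]$, so this interval contributes at least $\eta^2/M$ to the integral. For fixed $\eta$, this cannot happen for arbitrarily large $T$.

It follows that $\Phi_\infty(m(t))$ converges. Every point of $[m_-,m_+]$ is an accumulation point of $m$, so $\Phi_\infty$ is constant on this interval. This completes Step~1.

\medskip\noindent{\em Step 2: $m_-=m_+$.}
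Suppose not, and let $I_{k_1},\dots,I_{k_2}$ be the intervals that meet $(m_-,m_+)$. Choose points $c_k$ and $\eta>0$ such that
$$
[c_k-2\eta,c_k+2\eta]\subset I_k\cap(m_-,m_+),\qquad k_1\leq k\leq k_2 .
$$
We claim that, for all large $t$,
\begin{equation}\label{eq:transversal}
m(t)=c_k\quad\Longrightarrow\quad|x(t)-c_k|\geq\eta .
\end{equation}
Let $m(t)=c_k$ and $|x(t)-c_k|<\eta$. There is a first time $t'>t$ at which $|m-c_k|=2\eta$. On $[t,t']$ we have $|\dot x(\tau)|\leq Ce^{-\delta\tau}$, by Lemma~\ref{lem:energy} with $p=c_k$ and because $\varphi_k=0$. If $t$ is large, this keeps $x$ within $3\eta/2$ of $c_k$ on $[t,t']$. But $m(t')$ is a weighted average of $m(t)$ and of these values of $x$. This contradiction proves \eqref{eq:transversal}.

So $m$ eventually crosses the points $c_k$ transversally. The late crossing times form an infinite sequence without finite accumulation points.

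Fix $\varepsilon>0$ smaller than the length of every $I_k$. For large $t$, $m(t)$ lies in $[m_--\varepsilon,m_++\varepsilon]\cap[0,1]$. The points $c_k$ cut this interval into closed cells $D_{k_1-1},\dots,D_{k_2}$, with $D_{k-1}\cap D_k=\{c_k\}$. On $D_k$ we have $J(s)\subset J(p_k)$. Hence
\begin{equation}\label{eq:cell}
|\dot H_{p_k}(t)|\leq Ce^{-\delta t}\qquad\text{whenever }m(t)\in D_k .
\end{equation}
Along the times at which $m=c_k$, we have $z_{p_{k-1}}\to+\infty$ and $z_{p_k}\to-\infty$. Since $\varphi_k=0$, Lemma~\ref{lem:F} shows that $V_{p_{k-1}}(z_{p_{k-1}})$ and $V_{p_k}(z_{p_k})$ have finite limits along these times. By \eqref{eq:K}, we can choose constants $\gamma_{k_1-1},\dots,\gamma_{k_2}$ successively so that, along these times,
\begin{equation}\label{eq:jump}
(H_{p_k}+\gamma_k)-(H_{p_{k-1}}+\gamma_{k-1})=-(p_k-p_{k-1})\big(\ell(x)-\ell(c_k)\big)+o(1).
\end{equation}

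Between crossings, define $G(t)=H_{p_k}(t)+\gamma_k$ when $m(t)\in D_k$. At an upward crossing of $c_k$ we have $x\geq c_k+\eta$, and the jump of $G$ is \eqref{eq:jump}. At a downward crossing we have $x\leq c_k-\eta$, and the jump is the negative of \eqref{eq:jump}. Thus every late crossing lowers $G$ by at least a fixed positive amount. By \eqref{eq:cell}, the total variation of $G$ between crossings is finite, so $G\to-\infty$. However, the one-sided limits of $G$ at the crossings are bounded below, since the terms $K$ are nonnegative and the terms $V$ are bounded there. This is a contradiction.
\end{proof}

\section{Learning to coordinate or to cycle}\label{sec:choice}

We first describe everything that an interior solution can do in the long run.

\begin{theorem}\label{th:limits}
Consider any $2\times n$ game and any interior solution of \eqref{eq:ODE}, and let $p=\lim m(t)$. The $\omega$-limit set of the solution is one of the following:
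\begin{itemize}
\item[(i)] a single Nash equilibrium;
\item[(ii)] a periodic orbit;
\item[(iii)] a finite set of Nash equilibria, together with a finite, nonempty set of homoclinic or heteroclinic orbits joining them.
\end{itemize}
In cases (ii) and (iii), $p$ is a cyclic breakpoint. In case (iii), $J(p)$ contains three actions with different slopes and omits at least one action. In particular, (iii) is impossible if $n\leq3$ or if the game is nondegenerate.

Every accumulation point of the time average of $(x,y)$ is a Nash equilibrium. In cases (i) and (ii) the time average converges.
\end{theorem}

\begin{proof}
The limit $p$ exists by Proposition~\ref{prop:average}, and we drop the subscript $p$. Apply Lemma~\ref{lem:energy} to a small neighbourhood $I$ of $p$. It shows that $y-Y(z)\to0$ and that $H(t)$ tends to a finite limit $h$, both exponentially fast. Let $z_-=\liminf z$ and $z_+=\limsup z$, taken in $[-\infty,\infty]$.

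\medskip\noindent{\em Case 1: $z_-=z_+=\zeta$.}
Then $y\to Y(\zeta)$, and $K(x)=H-V(z)$ converges in $[0,\infty]$. The accumulation points of $x$ form an interval and $K$ takes each value at most twice. So $x$ converges, and its limit is that of its average, $p$. The support of $Y(\zeta)$ is contained in $J(p)$. Also $\dot u\to F(\zeta)$, so $F(\zeta)>0$ forces $p=1$ and $F(\zeta)<0$ forces $p=0$. Hence $(p,Y(\zeta))$ is a Nash equilibrium and (i) holds. Note that $V(\zeta)=h$.

\medskip\noindent{\em Case 2: $z_-<z_+$.}
Since $\dot z=x-p$ changes sign, $0<p<1$. Also $F\not\equiv0$. Otherwise $\dot u$ would be exponentially small, $x$ would tend to $p$ exponentially fast, and $z$ would converge.

There are arbitrarily late local maxima of $z$ whose values tend to $z_+$. At these times $x=p$, so $H=V(z)$. Hence $V(z_+)=h$, and in the same way $V(z_-)=h$. Each $\zeta\in(z_-,z_+)$ is attained by $z$ at arbitrarily late times with $x\geq p$, and at arbitrarily late times with $x\leq p$. Hence $V(\zeta)\leq h$, and the $\omega$-limit set contains both points $(x^\pm(\zeta),Y(\zeta))$, where $x^-(\zeta)\leq p\leq x^+(\zeta)$ solve $K(x)=h-V(\zeta)$. The $\omega$-limit set is closed, so it contains
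$$
\Gamma=\big\{(x^\pm(\zeta),Y(\zeta)):\ z_-\leq\zeta\leq z_+\big\}.
$$
Conversely, it is contained in $\Gamma$, because $H\to h$ and $y-Y(z)\to0$.

On $[z_-,z_+]$ the function $V$ is not constant, and it takes its maximum at both ends. So there are $\zeta_1<\zeta_2$ in $(z_-,z_+)$ with
\begin{equation}\label{eq:signchange}
F(\zeta_1)>0>F(\zeta_2).
\end{equation}
If \eqref{eq:cyclic} failed, there would be a number $d$ such that, within $J(p)$, $d_j\geq d$ whenever $\alpha_j>0$ and $d_j\leq d$ whenever $\alpha_j<0$. The function $\sum_{j\in J(p)}\alpha_jw_je^{(d_j-d)z}$ has the sign of $F$ and would be nondecreasing, contrary to \eqref{eq:signchange}. So $p$ is a cyclic breakpoint.

In particular $Y$ is injective, and $\Gamma$ is the union of two arcs that meet exactly where $V(\zeta)=h$. Let
$$
R=\{\zeta\in[z_-,z_+]:\ V(\zeta)=h,\ F(\zeta)=0\}.
$$
By Lemma~\ref{lem:F}, $R$ is finite and contains any infinite endpoint. It also contains every interior point at which $V=h$, since such a point is a maximum of $V$. By \eqref{eq:planar}, the equilibria in $\Gamma$ are the points $(p,Y(\zeta))$ with $\zeta\in R$, and they are Nash equilibria.

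If $R$ is empty, $\Gamma$ is an invariant simple closed curve without equilibria, so (ii) holds. Otherwise, removing the equilibria from $\Gamma$ leaves finitely many invariant open arcs. Each is an orbit with equilibria at its ends, so (iii) holds.

Still in Case 2, suppose that $J(p)$ has only two slopes. Then $F$ is strictly monotone on $[-\infty,\infty]$. By \eqref{eq:signchange}, its only zero is a strict minimum of $V$, so $R$ is empty. Suppose instead that $J(p)$ contains all actions. Then $\rho\equiv0$ and $H\equiv h$, so the solution itself lies in $\Gamma$. If $R$ were nonempty, every solution in $\Gamma$ would converge. Thus $R$ is empty again.

\medskip\noindent{\em Time averages.}
In Case 1 there is nothing more to prove. In Case 2, $x$ stays away from $0$ and $1$, so $u$ is bounded. The time average $\bar y$ of $y$ then satisfies $\alpha\cdot\bar y(t)=(u(t)-u(0))/t\to0$. Its accumulation points are supported in $J(p)$, so together with $p$ they form Nash equilibria. A periodic orbit carries only one invariant probability measure, which gives convergence of the average in case (ii).
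\end{proof}

We record a fact established in this proof. If $0<p<1$ and the $\omega$-limit set is not a periodic orbit, then
\begin{equation}\label{eq:critical}
h=V_p(\zeta)\quad\text{for some }\zeta\in[z_-,z_+]\text{ with }F_p(\zeta)=0 .
\end{equation}
The next result says how often each alternative occurs.

\begin{theorem}\label{th:frequency}
\begin{itemize}
\item[(a)] In a $2\times n$ game, every interior solution converges if and only if there is no cyclic breakpoint. For each cyclic breakpoint $p$, there is a nonempty open set of interior initial conditions for which $m\to p$ and the $\omega$-limit set is a periodic orbit.
\item[(b)] In any $2\times n$ game, for Lebesgue almost every initial condition, the $\omega$-limit set is either a periodic orbit or a Nash equilibrium $(p,y)$ such that $p\in\{0,1\}$ or $\alpha_j=0$ for all $j\in J(p)$.
\item[(c)] There is a $2\times4$ enlarged coordination game with an interior solution whose $\omega$-limit set is a homoclinic loop.
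\end{itemize}
\end{theorem}

\begin{proof}
Parts (b) and (c) are proved in Appendices~\ref{app:null} and~\ref{app:loop}. By Theorem~\ref{th:limits}, only the second sentence of (a) remains.

Take $j,k$ as in \eqref{eq:cyclic}. Let $y^*$ be the strategy supported on $\{j,k\}$ with $\alpha\cdot y^*=0$. The formula for $F_p$ makes sense for $w=y^*$, and then $F_p(0)=0$ and $F_p'<0$. So there is $\eta>0$ such that, for all $w$ near $y^*$,
$$
F_p'<0\ \text{ on }[-1,1],\qquad V_p(\pm1)>3\eta .
$$
As long as $|z_p|\leq1$, every $l\notin J(p)$ satisfies
$$
y_l\leq\frac{w_l}{w_j}\exp\big(t(\beta_l(p)-\beta_j(p))+(d_l-d_j)z_p\big)\leq Cw_le^{-\delta t},
$$
with $C$ and $\delta>0$ uniform for $w$ near $y^*$. By Lemma~\ref{lem:energy}, if $w$ is close enough to $y^*$, the total variation of $H_p$ during this time is at most $\eta$.

Take such an interior $w$, and take $x(0)$ with $\eta<K_p(x(0))<2\eta$. These conditions define a nonempty open set. Then $V_p(z_p)\leq H_p<3\eta$, so $z_p$ never reaches $\pm1$. It follows that $m\to p$ and $h>0$. A zero $\zeta$ of $F_p$ in $[-1,1]$ minimises $V_p$ on this interval, so $V_p(\zeta)\leq V_p(0)=0<h$. Thus \eqref{eq:critical} fails and the $\omega$-limit set is a periodic orbit.
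\end{proof}

In a nondegenerate game, part (b) says that almost every solution tends to a strict equilibrium or to a periodic orbit along which $B$ uses exactly two actions.

We now ask when the new actions make the players coordinate on $(A_2,B_2)$. The answer can be read from the best replies of $B$, through the following condition.

\paragraph{Assumption (B)}
\begin{itemize}
\item[(B1)] $b_{22}>b_{2j}$ for all $j\neq2$;
\item[(B2)] for every $s\in[0,1]$, we have $a_{2j}\geq a_{1j}$ for all $j\in J(s)$, with strict inequality for at least one $j\in J(s)$.
\end{itemize}
There are finitely many sets $J(s)$, so this is a finite list of inequalities.

\begin{theorem}\label{th:choice}
In an enlarged coordination game with any number of new actions, the following are equivalent:
\begin{itemize}
\item[(1)] every interior solution converges to $(A_2,B_2)$;
\item[(2)] the interior initial conditions whose solutions converge to $(A_2,B_2)$ are dense in $S$;
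\item[(3)] Assumption (B) holds;
\item[(4)] $(A_2,B_2)$ is a quasi-strict Nash equilibrium and there is no other quasi-strict Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (1) implies (2).

\medskip\noindent{\em (2) implies (3).}
Take an interior solution that converges to $(A_2,B_2)$. Then $\dot u\to\alpha_2<0$, so $z_0(t)=\int_0^tx$ is bounded. For $j\neq2$ the ratio
$$
y_j/y_2=(w_j/w_2)\exp\big((b_{2j}-b_{22})t+(d_j-d_2)z_0\big)
$$
tends to zero. This gives (B1).

Next we exclude three situations. Each produces a nonempty open set of interior initial conditions for which $x\not\to0$.
\begin{itemize}
\item {\em There is a cyclic breakpoint.} This is Theorem~\ref{th:frequency}(a).

\item {\em For some $k$, $\alpha_j=0$ for all $j\in J_k$.} Choose $I=[c-\eta,c+\eta]\subset I_k$. As long as $x$ has stayed in $I$, so has $m$. During this time $|\dot x|\leq M\rho_c$, and $\rho_c$ obeys \eqref{eq:rho}. If $|x(0)-c|<\eta/2$ and $w$ is close to the uniform distribution on $J_k$, then $x$ moves by less than $\eta/2$ and never leaves $I$.

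\item {\em Some $j\in J(1)$ has $\alpha_j>0$.} Let $L=\max_l|d_l-d_j|$. For every $l$,
$$
\frac{d}{dt}\log\frac{y_l}{y_j}=\beta_l(x)-\beta_j(x)\leq L(1-x)\leq Le^{-u}.
$$
Choose $\theta>0$ so that $\alpha\cdot y\geq\alpha_j/2$ whenever all ratios $y_l/y_j$ with $l\neq j$ are at most $3\theta$. While they are, $\int e^{-u}\,dt\leq2e^{-u(0)}/\alpha_j$. If $u(0)$ is large and the ratios start below $\theta$, they therefore stay below $2\theta$. Then $x\to1$.
\end{itemize}

Suppose now that some action with $\alpha_j>0$ belongs to some $J(s)$. The set of such $s$ is closed. Let $p$ be its maximum, and take $j\in J(p)$ with $\alpha_j>0$. We have $p>0$ by (B1), and $p<1$ by the third exclusion. For $s$ slightly larger than $p$, the set $J(s)$ consists of the actions of largest slope in $J(p)$, and $\alpha\leq0$ on it. By the second exclusion it contains some $k$ with $\alpha_k<0$. Since $j\notin J(s)$, we have $d_j<d_k$. So $p$ is a cyclic breakpoint, contrary to the first exclusion.

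Hence $\alpha\leq0$ on every $J(s)$. Each $J(s)$ contains some $J_k$, so the second exclusion gives the strict inequality in (B2).

\medskip\noindent{\em (3) implies (1).}
By (B2) there is no cyclic breakpoint. Every interior solution therefore falls under Case 1 in the proof of Theorem~\ref{th:limits}, and converges to a Nash equilibrium $(p,Y_p(\zeta))$. If $\zeta$ is finite, the support of $Y_p(\zeta)$ is $J(p)$. If $\zeta=+\infty$, then $p<1$ and the support is $J(s)$ for $s$ slightly larger than $p$. If $\zeta=-\infty$, then $p>0$ and the support is $J(s)$ for $s$ slightly smaller than $p$. In each case (B2) gives $\alpha\cdot Y_p(\zeta)<0$. So $p=0$, and by (B1) the limit is $(A_2,B_2)$.

\medskip\noindent{\em (3) is equivalent to (4).}
Condition (B1) says exactly that $(A_2,B_2)$ is a quasi-strict equilibrium, and then it is the only equilibrium with $x=0$. Assume (B1). A quasi-strict equilibrium with $x=1$ exists if and only if $\alpha_j>0$ for some $j\in J(1)$. One with $x=s\in(0,1)$ exists if and only if $\alpha$ vanishes on $J(s)$ or takes both signs there. So (B2) implies (4).

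Conversely, assume (4). For each $s\in[0,1)$, $\alpha$ has nonzero entries in $J(s)$, and they share one sign. This sign is locally constant, because $J(s')\subset J(s)$ for $s'$ near $s$. It is negative at $s=0$, hence on $[0,1)$. Finally, $\alpha$ has no positive entry in $J(1)$, and $J(1)$ contains $J_N$. Thus (B2) holds.
\end{proof}

If no $\alpha_j$ vanishes, (B2) says that the actions with $\alpha_j>0$ are never best replies. They are then strictly dominated by mixed strategies, the game is dominance solvable, and the implication from (3) to (1) also follows from \cite{SZ}. In general, (1) is compatible with further Nash equilibria, as we illustrate below.

For $n=3$, Assumption (A) of \cite{Cas} consists of $b_{22}>b_{23}$, $b_{13}>b_{11}$ and $a_{23}>a_{13}$, and
$$
Q=(b_{22}-b_{21})(b_{11}-b_{13})+(b_{11}-b_{12})(b_{21}-b_{23}).
$$

\begin{corollary}\label{cor:three}
In a $2\times3$ enlarged coordination game, every interior solution converges to $(A_2,B_2)$ if and only if Assumption (A) holds and $Q<0$.

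If (A) holds and $Q\geq0$, almost every solution tends to $(A_2,B_2)$ or to a periodic orbit, and the latter happens on a nonempty open set. These periodic orbits lie in the face $y_2=0$ if $Q>0$, and in the interior of $S$ if $Q=0$.
\end{corollary}

\begin{proof}
We have $d_1>d_2$. The functions $\beta_1$ and $\beta_2$ agree at $p^*=(b_{22}-b_{21})/(d_1-d_2)\in(0,1)$, and
$$
\beta_1(p^*)-\beta_3(p^*)=Q/(d_1-d_2).
$$
So $B_1$ is never a best reply if and only if $\beta_3>\beta_1$ on $[p^*,1]$, that is, if and only if $Q<0$ and $b_{13}>b_{11}$. In that case $J(1)=\{3\}$, and (B2) reduces to $\alpha_3<0$. Condition (B1) is $b_{22}>b_{23}$. The first statement now follows from Theorem~\ref{th:choice}.

If (A) holds and $Q\geq0$, then $d_3>d_1$, and $\beta_1=\beta_3$ at a unique $p\in[p^*,1)$. This is the only cyclic breakpoint. We have $J(p)=\{1,3\}$ if $Q>0$, and $J(p)=\{1,2,3\}$ if $Q=0$. No $\alpha_j$ vanishes, and $(A_2,B_2)$ is the only Nash equilibrium with $x\in\{0,1\}$. Apply Theorem~\ref{th:frequency}, noting that $y$ has support $J(p)$ on a periodic limit set.
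\end{proof}

\subsection{Illustrative examples}

\paragraph{Stag Hunt:}
In Table~\ref{tb:game} we have $\alpha=(4,-2,-4,-4)$ and
$$
\beta_1=8-3s,\qquad\beta_2=10-9s,\qquad\beta_3=5+4s,\qquad\beta_4=9-5s .
$$
With Partridge as the only new action, (A) holds and $Q=4$. The cyclic breakpoint is $3/7$. From an open set of initial conditions, $B$ stops hunting Stag and oscillates between Hare and Partridge. The time average then tends to $x=3/7$, $y=(1/2,0,1/2)$. With Duck as the only new action, (Hare, Hare) remains a strict equilibrium.

Duck is better than Hare for $s<1/2$, and Partridge is better than Hare for $s>3/7$. With both available, Hare is never a best reply for $B$, and Assumption (B) holds. Two new actions can therefore achieve coordination together although each fails alone.

Now add a fifth action with $\alpha_5=0$ and $\beta_5=(\beta_3+\beta_4)/2$. It is a best reply only at $s=4/9$, where it ties with Partridge and Duck. Assumption (B) still holds. So (Stag, Stag) attracts all interior solutions, even though $x=4/9$ and $B_5$ form another Nash equilibrium.

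\paragraph{Battle of the Sexes:}
As in \cite{Cas}, let the payoffs be $(10,7)$ at (Football, Football), $(7,10)$ at (Opera, Opera), and zero otherwise. Add Cinema, with $b_{13}=14$, $b_{23}=-10$ and $\alpha_3=-7$. Then (A) holds and $Q=0$. The quantity $y_2y_3/y_1^2$ is conserved, and $\alpha\cdot y=17y_1-7$.

If $y_2y_3/y_1^2>25/49$, then $y_1$ stays uniformly below $7/17$ and the players coordinate on Opera. By Corollary~\ref{cor:three}, another open set of initial conditions leads to periodic play in which all three actions of $B$ survive. There is also a segment of interior equilibria, given by $x=10/17$ and $y_1=7/17$.\footnote{The absence of interior equilibria stated in \cite[Lemma 2.1]{Cas} thus requires $Q\neq0$. This does not affect the main theorem there.}

\section{Concluding remarks}\label{sec:conclusion}

However many actions one player acquires, interior replicator solutions have simple limit sets as long as the other player keeps two. For a planner who designs the new actions, Theorem~\ref{th:choice} leaves no intermediate case. Either coordination on the target is reached from every interior initial condition, or it fails on an open set. Destroying the undesired strict equilibrium is not enough, since a new action may replace it by persistent oscillations.

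The classification also covers some games with many players. Suppose that $A$ has two actions and an arbitrary payoff function, and that every other player's payoff depends only on their own action and on that of $A$. The product of the other players' mixed strategies then solves \eqref{eq:ODE} for a single player $B$ who receives the sum of their payoffs. The three alternatives of Theorem~\ref{th:limits} therefore apply to these games too.

The restriction to two actions for $A$ cannot be dropped. In $3\times3$ games, solutions may approach a cycle of pure profiles that are not Nash equilibria, and their time averages may fail to converge, see Gaunersdorfer and Hofbauer \cite{GH}. Viossat \cite{Vio} gives a symmetric $4\times4$ game whose only Nash equilibrium is strict but does not attract all interior solutions of the one-population dynamics. These solutions also solve the two-population equations, so the analogue of condition (4) is not sufficient there. We do not address whether it suffices when $A$ has three actions.

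\appendix

\section{The exceptional initial conditions}\label{app:null}

We prove Theorem~\ref{th:frequency}(b), using a planar form of the volume preservation found by Eshel and Akin \cite{EA}.

If $F_p\equiv0$, then $\sum_{j\in J(p)}\alpha_jw_j=0$. Unless $\alpha$ vanishes on $J(p)$, this equation defines a null set of $w$, and there are finitely many sets $J(p)$. It is therefore enough to treat solutions with $0<p<1$ and $F_p\not\equiv0$ whose $\omega$-limit set is not a periodic orbit. These satisfy \eqref{eq:critical}. In particular $F_p$ is not constant, so $p$ is one of the finitely many breakpoints.

Fix a breakpoint $p$. Let $\mathcal N$ be the Borel set of interior initial conditions for which $m\to p$, $F_p\not\equiv0$, and $h=V_p(\zeta)$ for some zero $\zeta\in[-\infty,\infty]$ of $F_p$. We show that $\mathcal N$ is null.

The coordinates $u$ and $\log(y_j/y_n)$, $j<n$, identify the interior of $S$ with $\mathbb R^n$. For an interior $w$, consider the points with $u$ arbitrary and $y_j$ proportional to $w_je^{d_j\xi}$, where $\xi\in\mathbb R$. The slopes are not all equal, so these sets partition $\mathbb R^n$ into parallel planes. By Fubini's theorem, it suffices to show that $\mathcal N$ has zero area in each plane.

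Fix $w$, and let $V$ be the function $V_p$ built from this $w$. For the solution starting at the point $(\xi,u(0))$ of the corresponding plane, put $z=\xi+z_p$. Then $(z,u)$ solves
$$
\dot z=\frac{e^u}{1+e^u}-p,\qquad
\dot u=\frac{\sum_j\alpha_jw_je^{t\beta_j(p)+d_jz}}{\sum_jw_je^{t\beta_j(p)+d_jz}} .
$$
This nonautonomous system does not depend on $\xi$ and has zero divergence. Its solution maps preserve area.

The potential built from the initial condition is $V(\xi+\cdot)-V(\xi)$. If the plane meets $\mathcal N$, then $V$ is not constant, and by Lemma~\ref{lem:F} it takes finitely many values at the zeros of $V'$ in $[-\infty,\infty]$. For an initial condition in $\mathcal N$, the quantity $K_p+V(z)$ tends exponentially fast to one of these values, say $v$, and $z=o(t)$. So, for all large $t$, the point $(z(t),u(t))$ lies in
$$
\Omega_t=\big\{(z,u):\ |z|\leq t,\ |K_p+V(z)-v|\leq t^{-4}\big\}.
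$$

By \eqref{eq:K}, $K_p$ is a convex function of $u$ with a nondegenerate minimum equal to zero. The preimage of any interval of length $\varepsilon$ thus has measure at most that of $\{K_p\leq\varepsilon\}$, which is $O(\sqrt\varepsilon)$ as $\varepsilon\to0$. Hence $\Omega_t$ has area $O(1/t)$.

For each integer $T$, the initial conditions whose solutions lie in $\Omega_t$ for all $t\geq T$ therefore have zero area. Taking the union over $T$ and over the finitely many $v$ completes the proof. \qed

\section{A homoclinic loop as a limit set}\label{app:loop}

We prove Theorem~\ref{th:frequency}(c). Take $\alpha=(1,-1,-1,1)$ and
$$
\beta_1=0,\qquad\beta_2=\tfrac12-s,\qquad\beta_3=s-\tfrac12,\qquad\beta_4=-\delta,
$$
where $\delta>0$ is chosen below. This is an enlarged coordination game in which $B_4$ is a slightly more costly copy of $B_1$.

Put $\varepsilon=e^{-\delta t}$ and $q(z)=e^z+2e^{-z}$. Let $x=e^u/(1+e^u)$, and let $y$ be proportional to $(3,2e^{-z},e^z,\varepsilon)$. Then $(x,y)$ is an interior solution of \eqref{eq:ODE} whenever
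\begin{equation}\label{eq:loop}
\dot z=x-\tfrac12,\qquad \dot u=g(\varepsilon,z):=\frac{3+\varepsilon-q(z)}{3+\varepsilon+q(z)} .
\end{equation}

\paragraph{An increasing energy.}
Let $\sigma(\varepsilon)$ be the smaller zero of $g(\varepsilon,\cdot)$. Since $q(0)=3$ and $q'\leq-1$ on $(-\infty,0]$, we have $-\varepsilon\leq\sigma(\varepsilon)\leq0$. Define
$$
U(\varepsilon,z)=-\int_{\sigma(\varepsilon)}^zg(\varepsilon,\zeta)\,d\zeta,\qquad G=K_{1/2}(x)+U(\varepsilon,z).
$$
Along \eqref{eq:loop},
$$
\dot G=\delta\varepsilon\int_{\sigma(\varepsilon)}^z\partial_\varepsilon g\,d\zeta,\qquad\text{where}\quad\partial_\varepsilon g=\frac{2q}{(3+\varepsilon+q)^2}>0 .
$$
As $z\to\infty$, $g\to-1$ uniformly in $\varepsilon\in[0,1]$. So the set
$$
D=\{(\varepsilon,z,u):\ 0\leq\varepsilon\leq1,\ z\geq\sigma(\varepsilon),\ G\leq0\}
$$
is compact, and it does not depend on $\delta$. Put $r=\frac12\log2$. There are constants $c,C,\lambda>0$, independent of $\delta$, such that in $D$
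\begin{gather}
c\,\delta\varepsilon\,(z-\sigma)\leq\dot G\leq C\delta\varepsilon,\qquad G\geq-C(z-\sigma)^2,\label{eq:bounds}\\
\ddot z=x(1-x)g(\varepsilon,z)\geq\lambda^2z\qquad\text{for }0\leq z\leq r .\label{eq:convex}
\end{gather}
The last inequality uses $g(\varepsilon,z)\geq g(0,z)$ and $3-q(z)=e^{-z}(e^z-1)(2-e^z)$. We fix $\delta=\lambda/2$.

If a solution remains in $D$, then $z$ is bounded, $m\to1/2$ and $\liminf z\geq0$. The proof of Theorem~\ref{th:limits} applies to it with $F=g(0,\cdot)$, $V=U(0,\cdot)$ and $h=\lim G$, after translating $z$ and adding a constant to $V$. The zeros of $F$ are $0$ and $\log2$. The function $V$ vanishes at $0$, decreases on $[0,\log2]$, and then increases to infinity.

\paragraph{Choice of the solution.}
Fix a large initial time $t_0$. Let $\mathcal T$ be the set of values of $(z,u)$ at time $t_0$ whose solutions satisfy $z>\sigma$ for all $t\geq t_0$ and $\sup_{t\geq t_0}G<0$.

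Suppose that $z>\sigma$ and $G<-C\varepsilon$ at some time. By \eqref{eq:bounds}, $G$ can afterwards increase by at most this value of $C\varepsilon$ while the solution is in $D$. The solution cannot reach $z=\sigma$, where $G\geq0$. So it remains in $D$, with $G$ bounded away from zero. Together with continuous dependence on initial conditions, this shows that $\mathcal T$ is open. It also shows that $(\log2,0)\in\mathcal T$ when $t_0$ is large.

The set $\mathcal T$ is bounded, so it has a boundary point $P$, and $P\notin\mathcal T$. The solution from $P$ remains in $D$, and $G$ is nondecreasing along it. Its limit is $h=0$, since otherwise $P$ would belong to $\mathcal T$.

If this solution converges, then $z\to0$, because $0$ is the only zero of $F$ at which $V=0$. If it does not converge, then $z_-$ and $z_+$ are the two zeros of $V$ in $[0,\infty)$. In that case $R=\{0\}$, and the $\omega$-limit set is a homoclinic loop. It remains to exclude $z\to0$.

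\paragraph{The solution does not converge.}
Suppose that $z\to0$, and choose $t_1\geq t_0$ with $z<r$ on $[t_1,\infty)$. Take $P_i\in\mathcal T$ tending to $P$, and write $z^i$ and $G^i$ for $z$ and $G$ along their solutions.

Each $G^i$ has a negative limit. So either $z^i\to\log2$, or the lower and upper limits of $z^i$ are distinct points of $[0,\infty)$ with the same value of $V$. In both cases $\limsup z^i\geq\log2>r$. For large $i$, there is thus a first time $\tau_i>t_1$ at which $z^i=r$, and $\tau_i\to\infty$ by continuous dependence.

On $[t_1,\tau_i]$ we have
$$
z^i(t)\leq\psi(t):=r\big(e^{-\lambda(t-t_1)}+e^{-\lambda(\tau_i-t)}\big).
$$
Indeed, the inequality holds at both ends, and $\ddot\psi=\lambda^2\psi$. At a positive interior maximum of $z^i-\psi$, \eqref{eq:convex} would make the second derivative positive, which is impossible.

Evaluate at $t=2\tau_i/3$. Since $\lambda=2\delta$ and $|\sigma|\leq\varepsilon$, we get $0\leq z^i-\sigma=O(e^{-2\delta\tau_i/3})$. By \eqref{eq:bounds},
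$$
G^i(2\tau_i/3)\geq-C'e^{-4\delta\tau_i/3},
$$
with $C'$ independent of $i$. On the other hand $|\dot z^i|\leq1/2$, so $z^i\geq r/2$ on $[\tau_i-r,\tau_i]$. As $G^i$ is nondecreasing, \eqref{eq:bounds} gives
$$
G^i(\tau_i)\geq-C'e^{-4\delta\tau_i/3}+\tfrac12\,c\,\delta r^2e^{-\delta\tau_i}.
$$
This is positive for large $i$, which contradicts $P_i\in\mathcal T$. \qed

\end{document}
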